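\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\eV}{\boldsymbol{V}}
\newcommand{\eY}{\boldsymbol{Y}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}
\numberwithin{equation}{section}

\title{Sharp Identification with Set-Valued Control Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A \emph{set-valued control function} confines a latent control variable to an observed set. Han and Kaido (2024) describe the resulting identification region by containment inequalities. This paper shows that those inequalities are generally not sharp, and derives the exact region without compactness or continuity conditions. With an additive independent error of unknown distribution and a regression index confined to compact intervals, the region reduces to a single inequality. The gain can be complete. If smoothly distributed confounders act monotonically and are recorded only as lying above or below thresholds, the treatment effect at the thresholds is point identified in the additive model, while the containment inequalities leave an interval.
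\end{abstract}

\section{Introduction}

Control variables remove endogeneity by isolating subpopulations in which treatment is as good as randomly assigned. The classical approach needs the control to be observed or recoverable from a selection equation (Imbens and Newey, 2009). Discrete treatments, multidimensional heterogeneity and bracketed survey responses all defeat this requirement. Han and Kaido (2024), henceforth HK, proposed to work with an observed set known to contain the control. They map this set into a random set of outcomes. Their main result, Theorem 1, states that Artstein's (1983) containment inequalities for that random set characterize the sharp identification region.

This paper shows that the model contains more information. Artstein's inequalities admit every selection of the outcome set, including those in which the control responds to the outcome shock. In the model, the two are independent. The containment inequalities therefore give only an outer region in general. Even their validity needs an exclusion restriction, which HK impose in their selection examples but not in the theorem.

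We establish four results. Theorem \ref{t:main} gives the exact region, with or without the exclusion restriction, for measurable primitives and closed sets of controls in a Polish space. Theorem \ref{t:gap} gives a necessary and sufficient condition for the containment inequalities to be sharp with finitely many outcomes. It also shows that, with continuous outcomes, the model typically generates only a nowhere dense subset of the distributions they admit. Theorem \ref{t:loc} treats an additive error of unknown distribution. It eliminates that distribution and leaves one inequality between support endpoints. Theorem \ref{t:point} shows, in the additive model, that dichotomized versions of any number of unbounded controls can point identify a treatment effect for which the containment inequalities give an interval.

Theorem \ref{t:main} belongs to the literature on convex duality in partial identification (Ekeland et al., 2010; Beresteanu et al., 2011; Galichon and Henry, 2011), and uses its separation argument. Botosaru et al.\ (2024) characterize regions defined through the total variation closure of a model. Li (2026) shows that, without integrable boundedness, support function inequalities characterize a moment closure of the identified set. The closest result is that of Fankhauser and Peled (2026). They obtain an exact characterization for moment restrictions conditional on interval-observed covariates, assuming compact supports and a continuous moment function. The compact and continuous case of Theorem \ref{t:main} is the counterpart of their result for our model. The general case drops both conditions and takes no closure.

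Theorems \ref{t:loc} and \ref{t:point} need other tools, because the outcome distribution is bilinear in two unknown distributions. Coarsening a confounder has long been known to leave bias (Cochran, 1968), and the usual remedy is to report bounds (Manski and Tamer, 2002; Liu, 2026). We are not aware of an earlier result giving point identification when the regression function, the error distribution and the distribution of the control are all nonparametric. The use of cross-multiplied transforms and their common zeros comes from blind channel identification (Xu et al., 1995); Gassiat et al.\ (2022) use zeros of analytic transforms for deconvolution with unknown noise. The proof of Theorem \ref{t:point} borrows the gluing step of the Wiener--Hopf method (Noble, 1958). Theorem \ref{t:gap} uses the ranking construction of Dempster (1967).

\section{Setup}

We follow the notation of HK. The researcher knows the distribution $P_0$ of $(Y,W)$, where $W\equiv(D,X,Z)$ collects treatments, covariates and further observables. The outcome is
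\begin{equation}
Y=\mu(D,X,U)\in\mathcal Y,
\end{equation}
and $Y(d)\equiv\mu(d,X,U)$. The variables $Y,W,U$ take values in closed subsets of Euclidean spaces. The latent control $V$ takes values in a Polish space $\mathcal V$. The parameter is $\theta=(\mu,F,\pi)\in\Theta$, where $\mu$ is Borel and $F(\cdot|x,v)$ is a Borel probability kernel. Any additional restrictions on $\pi$ are written $\pi\in\Pi_r(P_0)$.

Fix a subvector $S$ of $W$ that contains $(D,X)$.

\begin{assumption}\label{a:cf}
$U|S,V\sim F(\cdot|X,V)$.
\end{assumption}

\begin{assumption}\label{a:set}
$V\in\eV(W;\pi)$ almost surely. The sets $\eV(w;\pi)$ are nonempty and closed, and $w\mapsto\operatorname{dist}(v,\eV(w;\pi))$ is Borel for every $v$.
\end{assumption}

With $S=(D,X)$, these are Assumptions 1--2 of HK. The choice $S=W$ adds the exclusion of $Z$. We usually drop $\pi$ from $\eV(w;\pi)$.

HK write $U=Q(\eta;X,V)$, where $\eta$ is uniform on a unit cube and $Q(\eta;x,v)\sim F(\cdot|x,v)$. For $w=(d,x,z)$, set
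\[
y_v(\eta)\equiv\mu(d,x,Q(\eta;x,v)),\qquad
\eY(\eta)\equiv\operatorname{cl}\{y_v(\eta):v\in\eV(w)\}.
\]
Let $\mathcal A_\theta(w)$ be the set of distributions $P$ on $\mathcal Y$ that satisfy the \emph{containment inequalities}
\begin{equation}\label{e:art}
P(A)\ge\mathbb C_\theta(A|w)\equiv\Pr(\eY(\eta)\subseteq A)\quad\text{for all closed }A.
\end{equation}
Writing $P_w$ for the distribution of $Y$ given $W=w$, the region in Theorem 1 of HK is
\[
\Theta_C(P_0)\equiv\{\theta\in\Theta:P_W\in\mathcal A_\theta(W)\text{ a.s.},\ \pi\in\Pi_r(P_0)\}.
\]

\subsection{Motivating Examples}

In both examples, $\theta$ specifies $U|V\sim N(V,1)$. Thus $U=V+\varepsilon$ with $\varepsilon=\Phi^{-1}(\eta)$.

\begin{example}[Failure of Sharpness]
Let $W$ be constant, $\eV=[-1,1]$ and $Y=U$. Then $\eY=[\varepsilon-1,\varepsilon+1]$, which contains the integer nearest to $\varepsilon$. Let $P_0$ give $Y$ the distribution of this integer. It is generated by another parameter value, whose $F$ equals that distribution for all $v$. We have $\theta\in\Theta_C(P_0)$. Yet under $\theta$ the outcome has a density, whatever the distribution of $V$. Hence $\theta$ cannot generate $P_0$, for any choice of $S$. $\square$
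\end{example}

\begin{example}[Failure of Validity without Exclusion]
Let $(D,X)$ be constant, $V$ uniform on $[-1,1]$ and $Y=1\{U\ge0\}$. Respondents report $\eV=[-1,1]$ if $Y=1$ and $\eV=[-2,2]$ otherwise, and $Z$ records the report. Assumptions \ref{a:cf}--\ref{a:set} hold with $S=(D,X)$. Given the narrow report, $P_w(\{0\})=0$ while $\mathbb C_\theta(\{0\}|w)=\Phi(-1)$. The true parameter is outside $\Theta_C(P_0)$. $\square$
\end{example}

\section{Model Prediction}

Each value of the control predicts a distribution of outcomes. Fix $\theta$ and a value $s$ of $S$, which also fixes $(d,x)$. Define
\begin{equation}
K_v(A)\equiv F(\{u:\mu(d,x,u)\in A\}|x,v).
\end{equation}
Unlike $\eY$, this object does not depend on the choice of $Q$. The mixtures of the admissible predictions form the set
\begin{equation}
\mathcal M_\theta(w)\equiv\Big\{\int K_v\,G(dv):G\text{ is a distribution on }\eV(w)\Big\}.
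\end{equation}

Let $C_b$ denote bounded continuous functions. For $h\in C_b(\mathcal Y\times\mathcal V)$, define the prediction error
\begin{equation}
\bar h(y,v)\equiv h(y,v)-\int h(y',v)K_v(dy').
\end{equation}
Assumption \ref{a:cf} implies $E[\bar h(Y,V)|S=s]=0$. To obtain a converse, we must prevent approximate solutions from escaping to infinity or accumulating at discontinuities of $v\mapsto K_v$. The following device does both.

\begin{definition}[Penalty]
A \emph{penalty} at $s$ is a function $\psi:\mathcal V\to[0,\infty]$ such that, for every finite $r$, the set $\{\psi\le r\}$ is compact and the restriction of $v\mapsto K_v$ to it is weakly continuous.
\end{definition}

Call $\theta$ \emph{regular} if, for almost every $s$, there is a compact set $C_s$ on which $v\mapsto K_v$ is weakly continuous and such that $\eV(W)\subseteq C_s$ a.s.\ given $S=s$.

\section{Identification}

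\begin{definition}[Sharp Identification Region]\label{d:sharp}
$\Theta_I(P_0)$ is the set of $\theta\in\Theta$ with $\pi\in\Pi_r(P_0)$ for which some random element $(U,V,W)$ satisfies Assumptions \ref{a:cf}--\ref{a:set} and $(\mu(D,X,U),W)\sim P_0$.
\end{definition}

For $S=(D,X)$, this is the region that HK seek to characterize. Let $\mathcal H\equiv C_b(\mathcal Y)$ if $S=W$, and $\mathcal H\equiv C_b(\mathcal Y\times\mathcal V)$ otherwise.

\begin{theorem}\label{t:main}
Let $\theta\in\Theta$ satisfy $\pi\in\Pi_r(P_0)$.

(i) $\theta\in\Theta_I(P_0)$ if and only if, for almost every $s$, there is a penalty $\psi$ such that
\begin{equation}\label{e:pen}
E_{P_0}\Big[\inf_{v\in\eV(W)}\{\bar h(Y,v)+\psi(v)\}\,\Big|\,S=s\Big]\le1\quad\text{for all }h\in\mathcal H.
\end{equation}

(ii) If $\theta\in\Theta_I(P_0)$, then for almost every $s$,
\begin{equation}\label{e:unpen}
E_{P_0}\Big[\inf_{v\in\eV(W)}\bar h(Y,v)\,\Big|\,S=s\Big]\le0\quad\text{for all }h\in\mathcal H.
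\end{equation}
The converse holds if $\theta$ is regular.

(iii) If $S=W$, then $\theta\in\Theta_I(P_0)$ if and only if $P_W\in\mathcal M_\theta(W)$ a.s.
\end{theorem}

For $S=W$, restriction \eqref{e:unpen} reads
\[
E_{P_0}[h(Y)|W=w]\le\sup_{v\in\eV(w)}\int h(y_v(\eta))\,d\eta.
\]
The containment approach puts the supremum inside the integral, which lets $v$ depend on $\eta$.

\begin{remark}
The penalty cannot be dropped in general. Let $Y$ be binary, $K_v(\{1\})=\Phi(v)$ and $\eV=[0,\infty)$. The distribution with $P_w(\{1\})=1$ satisfies \eqref{e:unpen} but is not in $\mathcal M_\theta(w)$. Unbounded sets of controls arise in the random coefficient and censoring examples of HK.
\end{remark}

\subsection{When Containment Inequalities Suffice}

\begin{theorem}\label{t:gap}
Fix $\theta$ and $w$.

(i) $\mathcal M_\theta(w)\subseteq\mathcal A_\theta(w)$. Consequently, $\Theta_I(P_0)\subseteq\Theta_C(P_0)$ when $S=W$.

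(ii) Let $\mathcal Y$ be finite. Then $\mathcal M_\theta(w)=\mathcal A_\theta(w)$ if and only if, for every strict ranking of $\mathcal Y$, there is one $v\in\eV(w)$ such that $y_v(\eta)$ is the highest ranked element of $\eY(\eta)$ for almost all $\eta$.

(iii) Suppose the distributions $K_v$, $v\in\eV(w)$, are atomless, are not all equal, and form a totally bounded set in total variation. Then $\mathcal M_\theta(w)$ is nowhere dense in $\mathcal A_\theta(w)$ in total variation.
\end{theorem}

The condition in (ii) holds in a binary threshold-crossing model whose choice probability attains its extremes on $\eV(w)$. The inequalities of HK are sharp there when $S=W$. With three ordered outcomes, the ranking that puts the middle one first creates an obstruction, which Section \ref{s:ord} makes explicit. By Scheff\'e's lemma, the total boundedness in (iii) holds if $\eV(w)$ is compact and $K_v$ has a density that is continuous in $v$.

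\subsection{Location Restrictions}

We now let the control shift the location of a scalar outcome, and leave the error distribution unspecified.

\begin{assumption}\label{a:loc}
$S=W$, $\mathcal Y=\R$ and $\mathcal V\subseteq\R^k$ is closed. The parameter is $(m,F_\varepsilon,\pi)$, and
\[
Y(d)=m(d,X,V)+\varepsilon,\qquad\varepsilon\sim F_\varepsilon,\qquad\varepsilon\perp(W,V).
\]
For each admissible $(m,\pi)$, $F_\varepsilon$ ranges over all distributions on $\R$.
\end{assumption}

This is the case $U=(V,\varepsilon)$ and $F(\cdot|x,v)=\delta_v\otimes F_\varepsilon$, for which $y_v(\eta)=m(d,x,v)+\varepsilon$. The latent outcome in the empirical model of HK has this form.

\begin{assumption}\label{a:int}
For each admissible $(m,\pi)$ and almost every $w$, the set $\{m(d,x,v):v\in\eV(w;\pi)\}$ is a compact interval $[m_L(w),m_U(w)]$.
\end{assumption}

It suffices that $m$ be continuous in $v$ and $\eV$ be compact and connected. Let the data be generated by an admissible parameter with regression function $m_0$. Let $\ell(w)$ and $u(w)$ be the endpoints of the support of the true index $m_0(D,X,V)$ given $W=w$, and define
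\[
L_w(\zeta)\equiv E[e^{\zeta m_0(D,X,V)}|W=w],\qquad\zeta\in\mathbb C.
\]

\begin{theorem}\label{t:loc}
Suppose Assumptions \ref{a:set}--\ref{a:int} hold. There is a constant $\omega$, with $0\le\omega\le\essinf(u-\ell)$, that has the following properties.

(i) An admissible $(m,\pi)$ satisfies $(m,F_\varepsilon,\pi)\in\Theta_I(P_0)$ for some $F_\varepsilon$ if and only if $\pi\in\Pi_r(P_0)$ and
\begin{equation}\label{e:loc}
\esssup_w\{u(w)-m_U(w)\}\le\essinf_w\{\ell(w)-m_L(w)\}+\omega.
\end{equation}

(ii) $P_0$ determines the functions $\ell+\omega/2$ and $u-\omega/2$ up to a common additive constant. Hence \eqref{e:loc} depends on the true structure only through $P_0$.

(iii) If only finitely many $\zeta\in\mathbb C$ satisfy $L_W(\zeta)=0$ a.s., then $\omega=0$.
\end{theorem}

The constant $\omega$ is the largest amount by which the range of the index can be shortened by reassigning variation to the error. When $\omega=0$, restriction \eqref{e:loc} says that one common shift places the true support of the index inside $[m_L(w),m_U(w)]$ for almost all $w$. One would obtain the same restriction by observing the index itself, up to location and without noise. The theorem places no condition on the moments or the characteristic function of $\varepsilon$.

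\begin{remark}\label{r:gen}
The condition in (iii) is weak. Suppose two values $w,w'$ have positive probability, and mix the index distribution at $w'$ with a point mass, using weight $\alpha$. Each of the countably many zeros of $L_w$ is a zero of the new $L_{w'}$ for at most one $\alpha$. So $\omega=0$ for all but countably many $\alpha$.

The condition also holds in the Roy model $D=1\{\pi_0(Z)\ge V\}$ without covariates, if $V$ is uniform and independent of $Z$, $m_0(1,\cdot)$ is continuous, and the support of $\pi_0(Z)$ contains an interval. Indeed, $p\mapsto\int_0^pe^{\zeta m_0(1,v)}dv$ has a nonzero derivative and cannot vanish on an interval.
\end{remark}

\subsection{Causal and Counterfactual Objects}

Return to the general model. For a treatment value $d^*$ and a bounded Borel $\varphi$, let
\[
\kappa\equiv E[\varphi(Y(d^*))]=E[\rho(X,V)],\qquad
\rho(x,v)\equiv\int\varphi(\mu(d^*,x,u))F(du|x,v).
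\]

\begin{corollary}\label{c:fun}
Let $\theta\in\Theta_I(P_0)$ be regular, with $\rho(x,\cdot)$ continuous on $C_s$ for almost every $s$. The values of $\kappa$ compatible with $\theta$ and $P_0$ form the closed interval with endpoints
\begin{align*}
\underline\kappa(\theta)&=\int\sup_{h\in\mathcal H}E\Big[\inf_{v\in\eV(W)}\{\rho(X,v)+\bar h(Y,v)\}\Big|S=s\Big]P_0(ds),\\
\overline\kappa(\theta)&=\int\inf_{h\in\mathcal H}E\Big[\sup_{v\in\eV(W)}\{\rho(X,v)+\bar h(Y,v)\}\Big|S=s\Big]P_0(ds).
\end{align*}
\end{corollary}

Theorem 3 of HK uses only $h=0$. The other test functions ensure that the distribution of $V$ attaining a bound also reproduces the observed outcomes.

\section{Applications of the Identification Results}

Throughout this section, $S=W$.

\subsection{Ordered Choice}\label{s:ord}

In the empirical model of HK, $Y$ equals $0$, $3$ or $6$ according to whether $\mu(D,X)+g(V)+\varepsilon$ lies in $(-\infty,c_L]$, $(c_L,c_U]$ or $(c_U,\infty)$. The error is independent of $(W,V)$. Suppose $\mu(d,x)+g(v)$ ranges over $[t_L,t_U]$ as $v$ ranges over $\eV(w)$. Define
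\[
a\equiv F_\varepsilon(c_L-t_U),\quad b\equiv F_\varepsilon(c_L-t_L),\quad
\Lambda(p)\equiv F_\varepsilon(F_\varepsilon^{-1}(p)+c_U-c_L).
\]
Let $\Lambda_{ab}$ be an affine function that agrees with $\Lambda$ at $a$ and $b$. Put $p_1\equiv P_w(\{0\})$ and $p_2\equiv P_w(\{0,3\})$.

\begin{corollary}\label{c:ord}
Suppose $\varepsilon$ has a positive log-concave density. Then $P_w\in\mathcal M_\theta(w)$ if and only if
\[
a\le p_1\le b\qquad\text{and}\qquad\Lambda_{ab}(p_1)\le p_2\le\Lambda(p_1).
\]
\end{corollary}

Proposition 1 of HK admits the whole rectangle $[a,b]\times[\Lambda(a),\Lambda(b)]$. The sharp set is the part between its diagonal and the graph of $\Lambda$. The inequality $p_2\le\Lambda(p_1)$ does not involve $\eV$, so it stays informative however large the set of controls is.

\subsection{A Bracketed Control}

Let $D$ be binary and omit covariates. Given $c_0<\dots<c_n$ with $n\ge2$, the report $Z=j$ reveals that $V\in[c_{j-1},c_j]$. Maintain Assumption \ref{a:loc}, and let each $m(d,\cdot)$ range over all continuous nondecreasing functions.

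\begin{corollary}\label{c:br}
Suppose every pair $(d,j)$ has positive probability, and the support of $V$ given $(D,Z)=(d,j)$ is $[c_{j-1},c_j]$. For $0<j<n$, the sharp region for $m(1,c_j)-m(0,c_j)$ is the closed interval of radius $\omega$ centered at its true value.
\end{corollary}

By Remark \ref{r:gen}, this interval is typically a point. It is not always one. Let $V$ be uniform on $[-1,1]$ and independent of $D$, with brackets $[-1,0]$ and $[0,1]$, and let $m_0(d,v)=\Delta_0d+v$. All variation within brackets can then be absorbed into the error. Hence $\omega=1$, and the region is $[\Delta_0-1,\Delta_0+1]$.

\subsection{Dichotomized Controls}

We finally allow several unbounded controls and observe only one binary indicator for each. Let $D$ be binary, $V\in\R^k$ and $Z_j=1\{V_j\ge0\}$, with the thresholds normalized to zero. The set $\eV$ is the closed orthant indicated by $Z$. Covariates are omitted; the argument can be applied conditionally on them. Each $m(d,\cdot)$ ranges over all Borel functions that are nondecreasing in every coordinate. The target is
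\[
\Delta\equiv m(1,0)-m(0,0),
\]
with true value $\Delta_0$. When $m(d,v)=\mu(d)+g(v)$, it is the average treatment effect.

Let $B_+$ be the event that all $Z_j=1$, and $B_-$ the event that all $Z_j=0$. Define
\[
T\equiv m_0(D,V)-m_0(D,0),\qquad
A_d^\pm(\zeta)\equiv E[e^{i\zeta T}1\{D=d\}1_{B_\pm}]\quad\text{for }\pm\operatorname{Im}\zeta\ge0.
\]

\begin{assumption}\label{a:edge}
(a) The characteristic function of the true error is nonzero on a dense subset of $\R$. (b) There are $N,R>0$ such that $|A_d^\pm(\zeta)|\ge|\zeta|^{-N}$ whenever $d\in\{0,1\}$, $\pm\operatorname{Im}\zeta\ge0$ and $|\zeta|\ge R$.
\end{assumption}

Lemma \ref{l:edge} derives (b) from smoothness. It covers, for instance, nondegenerate normal controls, a probit or logit propensity score, and a linear $m_0$ with positive slopes. Assumption \ref{a:edge} concerns only the true structure. Competing structures may have any error distribution and any distribution of $V$ within the orthants.

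\begin{theorem}\label{t:point}
In this model, suppose Assumptions \ref{a:loc} and \ref{a:edge} hold.

(i) Every element of $\Theta_I(P_0)$ has $\Delta=\Delta_0$.

(ii) Let $b\ge0$ satisfy $\Pr(|T|\ge b\mid D=d,B_\pm)\ge1/2$ for both treatments and both signs. Then every value of $\Delta$ in $[\Delta_0-b,\Delta_0+b]$ is attained in $\Theta_C(P_0)$, by a parameter whose $m$ is linear.
\end{theorem}

Under the conditions of Lemma \ref{l:edge}, one can take $b>0$. Scaling up the effect of the controls scales up $b$ in proportion. The containment bounds can thus be arbitrarily wide while the sharp region for $\Delta$ is a point. The uniform example after Corollary \ref{c:br} shows that Assumption \ref{a:edge}(b) cannot simply be removed.

\section{Concluding remarks}

Independence between a latent control and the outcome shock has identifying content that a random set of outcomes does not retain. This paper recovers that content and shows that it can turn bounds into point identification. The results concern population distributions. Theorem \ref{t:point} uses characteristic functions at high frequencies, so estimation may be difficult, and we make no claim about rates or inference. As in HK, restrictions on the joint distribution of $(V,Z)$ beyond Assumption \ref{a:set} enter only through $\Pi_r(P_0)$. Imposing them directly may shrink the region further.

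\section*{References}
\begin{description}\small\setlength{\itemsep}{0pt}
\item Artstein, Z. (1983): ``Distributions of Random Sets and Random Selections,'' \emph{Israel Journal of Mathematics}, 46, 313--324.
\item Beresteanu, A., I. Molchanov, and F. Molinari (2011): ``Sharp Identification Regions in Models with Convex Moment Predictions,'' \emph{Econometrica}, 79, 1785--1821.
\item Bertsekas, D. P., and S. E. Shreve (1978): \emph{Stochastic Optimal Control: The Discrete Time Case}, Academic Press.
\item Botosaru, I., I. Loh, and C. Muris (2024): ``An Adversarial Approach to Identification,'' arXiv:2411.04239.
\item Cochran, W. G. (1968): ``The Effectiveness of Adjustment by Subclassification in Removing Bias in Observational Studies,'' \emph{Biometrics}, 24, 295--313.
\item Dempster, A. P. (1967): ``Upper and Lower Probabilities Induced by a Multivalued Mapping,'' \emph{Annals of Mathematical Statistics}, 38, 325--339.
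\item Ekeland, I., A. Galichon, and M. Henry (2010): ``Optimal Transportation and the Falsifiability of Incompletely Specified Economic Models,'' \emph{Economic Theory}, 42, 355--374.
\item Fankhauser, M., and G. Peled (2026): ``Sharp Identification for Regressions with Interval-Observed and Missing Covariates,'' arXiv:2611.03345.
\item Galichon, A., and M. Henry (2011): ``Set Identification in Models with Multiple Equilibria,'' \emph{Review of Economic Studies}, 78, 1264--1298.
\item Gassiat, E., S. Le Corff, and L. Leh\'ericy (2022): ``Deconvolution with Unknown Noise Distribution Is Possible for Multivariate Signals,'' \emph{Annals of Statistics}, 50, 303--323.
\item Han, S., and H. Kaido (2024): ``Set-Valued Control Functions,'' arXiv:2403.00347. Numbering refers to the version of April 2026.
\item Imbens, G. W., and W. K. Newey (2009): ``Identification and Estimation of Triangular Simultaneous Equations Models without Additivity,'' \emph{Econometrica}, 77, 1481--1512.
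\item Kechris, A. S. (1995): \emph{Classical Descriptive Set Theory}, Springer.
\item Li, L. (2026): ``Identification and Counterfactual Analysis in Incomplete Models with Support and Moment Restrictions,'' arXiv:2603.07722.
\item Liu, C. (2026): ``Lost in the Bins: Treatment Effects with Discretized Covariates,'' arXiv:2611.14789.
\item Manski, C. F., and E. Tamer (2002): ``Inference on Regressions with Interval Data on a Regressor or Outcome,'' \emph{Econometrica}, 70, 519--546.
\item Noble, B. (1958): \emph{Methods Based on the Wiener--Hopf Technique}, Pergamon.
\item Titchmarsh, E. C. (1926): ``The Zeros of Certain Integral Functions,'' \emph{Proceedings of the London Mathematical Society} (2), 25, 283--302.
\item Xu, G., H. Liu, L. Tong, and T. Kailath (1995): ``A Least-Squares Approach to Blind Channel Identification,'' \emph{IEEE Transactions on Signal Processing}, 43, 2982--2993.
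\end{description}

\appendix
\section{Proofs}

We use the following \emph{selection theorem} (Bertsekas and Shreve, 1978, Propositions 7.47 and 7.50). Let $E$ be a Borel subset of a product of two Polish spaces, let $c:E\to(-\infty,\infty]$ be Borel and bounded below, and let $\delta>0$. The infimum of $c$ over the sections of $E$ is universally measurable. Moreover, a universally measurable map selects from each nonempty section a minimizer if one exists, and a $\delta$-minimizer otherwise. Under any given distribution, such a map agrees a.s.\ with a Borel map.

For fixed $\theta$, let $\Gamma(s)$ be the set of distributions of $(Y,W,V)$ under which $(Y,W)\sim P_0(\cdot|S=s)$ and $V\in\eV(W)$ a.s. Let $\Gamma^*(s)$ be the subset on which $Y|V\sim K_V$. Equivalently, $\gamma\in\Gamma(s)$ belongs to $\Gamma^*(s)$ when $\int\bar h\,d\gamma=0$ for all $h\in C_b(\mathcal Y\times\mathcal V)$.

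\subsection{Proofs of Theorems \ref{t:main}--\ref{t:point}}

\begin{proof}[Proof of Theorem \ref{t:main}]
By Lemma \ref{l:red}, $\theta\in\Theta_I(P_0)$ if and only if $\Gamma^*(s)\ne\emptyset$ for almost every $s$. When $S=W$, nonemptiness means $P_w\in\mathcal M_\theta(w)$, which proves (iii).

Suppose $\gamma\in\Gamma^*(s)$. Since $\inf_{v\in\eV(W)}\bar h(Y,v)\le\bar h(Y,V)$ a.s., integration gives \eqref{e:unpen}. The map $v\mapsto K_v$ is Borel, with values in a Polish space of distributions. By Lusin's theorem, there are increasing compact sets $E_n$ on each of which it is continuous, with $\gamma(V\notin E_n)\le2^{-n}$. Put
\[
\psi(v)\equiv\sum_{n\ge1}1\{v\notin E_n\}.
\]
For $r\ge0$ we have $\{\psi\le r\}=E_{\lfloor r\rfloor+1}$, so $\psi$ is a penalty. Also $\int\psi\,d\gamma\le1$. Bounding the infimum in \eqref{e:pen} by its value at $V$ proves \eqref{e:pen}.

Conversely, \eqref{e:pen} implies $\Gamma^*(s)\ne\emptyset$ by Lemma \ref{l:dual}. If $\theta$ is regular, the function equal to $0$ on $C_s$ and $\infty$ elsewhere is a penalty. For this penalty, \eqref{e:unpen} implies \eqref{e:pen}.
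\end{proof}

\begin{proof}[Proof of Theorem \ref{t:gap}]
Write $\mathcal M$ and $\mathcal A$ for the two sets. The distribution of any measurable selection of $\eY(\eta)$ satisfies \eqref{e:art}, and \eqref{e:art} is preserved by mixing. Since $y_v(\eta)$ is a selection with distribution $K_v$, part (i) follows from this and Theorem \ref{t:main}(iii).

(ii) Suppose $\mathcal M=\mathcal A$. Fix a ranking and a function $f$ that is strictly increasing in it. Let $y^*(\eta)$ be the highest element of $\eY(\eta)$. Its distribution belongs to $\mathcal A$, so it equals $\int K_vG(dv)$ for some $G$ on $\eV(w)$. Hence
\[
\iint\{f(y^*(\eta))-f(y_v(\eta))\}\,d\eta\,G(dv)=0.
\]
The integrand is nonnegative, so $y_v=y^*$ a.e.\ for some $v\in\eV(w)$.

Conversely, choose such a $v$ for each ranking, obtaining $v_1,\dots,v_n$. Let $P\in\mathcal A$, let $f:\mathcal Y\to\R$ be injective, and let $v_j$ correspond to the ranking induced by $f$. For every $t$,
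\[
P(f\le t)\ge\mathbb C_\theta(\{f\le t\}|w)=K_{v_j}(f\le t).
\]
Thus $\int f\,dP\le\max_j\int f\,dK_{v_j}$. By continuity this holds for all $f$. By separation, $P$ lies in the convex hull of $K_{v_1},\dots,K_{v_n}$.

(iii) Every mixture is within $\delta$ of the convex hull of a finite $\delta$-net of $\{K_v\}$. Hence $\mathcal M$ is totally bounded.

Choose $v,v'\in\eV(w)$ with $K_v\ne K_{v'}$. Then $y_v\ne y_{v'}$ with positive probability. So there are disjoint open sets $A,A'$ for which $E\equiv\{y_v\in A,\ y_{v'}\in A'\}$ has probability $q>0$. The measure $\nu(\cdot)\equiv\Pr(E\cap\{y_v\in\cdot\})$ is at most $K_v$ and is therefore atomless. By repeated bisection, there are Borel sets $R_n\subseteq A$ with $\nu(R_n\setminus R_j)=q/4$ for all $n\ne j$.

Let $P_n\in\mathcal A$ be the distribution of the selection that equals $y_{v'}$ on $E\cap\{y_v\in R_n\}$ and $y_v$ elsewhere. On subsets of $A$, we have $P_n=K_v-\nu(\cdot\cap R_n)$. Therefore $(P_j-P_n)(R_n\setminus R_j)=q/4$ for $n\ne j$.

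Any neighborhood in $\mathcal A$ of any $P\in\mathcal A$ contains the sequence $(1-\delta)P+\delta P_n$ for some $\delta>0$. This sequence is not totally bounded. The neighborhood is therefore not contained in the closure of $\mathcal M$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:loc}]
A \emph{decomposition} consists of a distribution $\tilde F$ and a kernel $\tilde G_w$ such that, for almost every $w$, $\tilde G_w$ has compact support and $P_w=\tilde G_w*\tilde F$. The true error distribution and the true index distributions $G_w$ form one. Tildes on $\ell,u,L$ refer to $\tilde G$.

\emph{Step 1: reduction.} Let $\pi\in\Pi_r(P_0)$. We claim that $(m,\tilde F,\pi)\in\Theta_I(P_0)$ if and only if some decomposition with error $\tilde F$ satisfies $[\tilde\ell,\tilde u]\subseteq[m_L,m_U]$ a.s. For necessity, take the conditional distribution of $m(D,X,V)$. For sufficiency, draw $J|W\sim\tilde G_W$. By Assumption \ref{a:int} and the selection theorem, there is a measurable function $V$ of $(W,J)$ with $V\in\eV(W)$ and $m(D,X,V)=J$ a.s. Now add an independent error with distribution $\tilde F$.

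\emph{Step 2: endpoints move by constants.} Fix a decomposition, and let $\phi,\tilde\phi$ be the characteristic functions of the true and alternative errors. For $w$ in a set $\mathcal W_0$ of probability one,
\[
\tilde L_w(it)\tilde\phi(t)=L_w(it)\phi(t),\qquad t\in\R.
\]
Both $\phi$ and $\tilde\phi$ are nonzero near $0$, and $L_w,\tilde L_w$ are entire. Cross-multiplication and analytic continuation give
\begin{equation}\label{e:cross}
\tilde L_wL_{w'}=\tilde L_{w'}L_w\quad\text{on }\mathbb C,\qquad w,w'\in\mathcal W_0.
\end{equation}
Thus $\tilde G_w*G_{w'}=\tilde G_{w'}*G_w$. Support endpoints add under convolution of probability distributions. Hence there are constants $a,b$ such that, on $\mathcal W_0$,
\[
\tilde u=u+a,\qquad\tilde\ell=\ell+b.
\]
Let $\omega$ be the supremum of $b-a$ over all decompositions. The true decomposition gives $\omega\ge0$, and $\tilde\ell\le\tilde u$ gives $\omega\le\essinf(u-\ell)$.

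\emph{Step 3: the supremum is attained.} Take decompositions $(F^n,G^n)$ with $0\le b_n-a_n\to\omega$. Shifting the index and the error in opposite directions, we may assume $a_n=-b_n$. Outside one null set, $G^n_w$ is then supported in $[\ell(w)+b_n,u(w)-b_n]$ for all $n$, with $0\le b_n\to\omega/2$.

The identity $P_w=G_w^n*F^n$ at one such $w$ shows that $(F^n)$ is tight. Pass to a subsequence with $F^n\to F^*$ weakly. For each $w$, any limit point $G$ of $(G_w^n)$ satisfies $G*F^*=P_w$. This determines the characteristic function of $G$ near zero, and hence determines $G$, whose support is compact. So $G_w^n$ converges for almost every $w$, and its limit $G_w^*$ is a measurable kernel.

The decomposition $(F^*,G^*)$ has supports in $[\ell+\omega/2,u-\omega/2]$. By the definition of $\omega$, these are its exact endpoints. By Step 2, every decomposition with shortest support intervals has the same endpoints up to a common shift. The set of decompositions depends only on $P_0$, which proves (ii).

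\emph{Step 4: proof of (i).} If $[\ell+b,u+a]\subseteq[m_L,m_U]$ a.s., then
\[
\esssup(u-m_U)\le-a\le-b+\omega\le\essinf(\ell-m_L)+\omega.
\]
Conversely, under \eqref{e:loc} there is a real $c$ with
\[
u-\omega/2-m_U\le c\le\ell+\omega/2-m_L\quad\text{a.s.}
\]
Shift $G^*$ by $-c$ and $F^*$ by $c$, and apply Step 1.

\emph{Step 5: proof of (iii).} We use Titchmarsh (1926, Theorem IV). If $f$ is integrable and $[\alpha,\beta]$ is the smallest interval outside which it vanishes a.e., then $\int e^{\zeta t}f(t)dt$ has $c_*(\beta-\alpha)r+o(r)$ zeros in $|\zeta|\le r$, counted with multiplicity. Here $c_*>0$ is an absolute constant. Apply this to the uniform density on $[0,1]$ and to its convolution with $G_w$, and subtract. It follows that $L_w$ has $c_*(u(w)-\ell(w))r+o(r)$ such zeros. The analogous count holds for $\tilde L_w$.

Fix $w\in\mathcal W_0$. For every $\zeta$ outside a finite set, some $w'\in\mathcal W_0$ has $L_{w'}(\zeta)\ne0$. By \eqref{e:cross}, $\tilde L_w$ then vanishes at $\zeta$ to at least the same order as $L_w$. Comparing the counts gives $\tilde u(w)-\tilde\ell(w)\ge u(w)-\ell(w)$. Thus $b-a\le0$ for every decomposition, and $\omega=0$.
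\end{proof}

\begin{proof}[Proof of Theorem \ref{t:point}]
(i) Consider any structure $(\tilde m,\tilde\varepsilon,\tilde V)$ that generates $P_0$. Define $\tilde\Delta$, $\tilde T$ and $\tilde A_d^\pm$ from it, and let $\phi,\tilde\phi$ be the two error characteristic functions. By monotonicity, $\pm T\ge0$ and $\pm\tilde T\ge0$ on $B_\pm$. Hence $A_d^\pm$ and $\tilde A_d^\pm$ are continuous and bounded by one on their closed half-planes, and holomorphic in the interiors. Computing $E[e^{itY}1\{D=d\}1_{B_\pm}]$ under both structures gives
\[
e^{it\tilde m(d,0)}\tilde\phi(t)\tilde A_d^\pm(t)=e^{itm_0(d,0)}\phi(t)A_d^\pm(t),\qquad t\in\R.
\]
Let $\mathcal T\equiv\{t\in\R:|t|>R,\ \phi(t)\ne0\}$. On $\mathcal T$ the right side is nonzero, so $\tilde\phi(t)\ne0$ and
\begin{equation}\label{e:wh}
\frac{\tilde A_d^+(t)}{A_d^+(t)}=e^{it\{m_0(d,0)-\tilde m(d,0)\}}\frac{\phi(t)}{\tilde\phi(t)}=\frac{\tilde A_d^-(t)}{A_d^-(t)}.
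\end{equation}
By density and continuity, the outer ratios agree for all real $|t|>R$.

On $\{|\zeta|>R\}$, define $H_d$ as $\tilde A_d^+/A_d^+$ in the closed upper half-plane and as $\tilde A_d^-/A_d^-$ in the lower. It is continuous, and holomorphic off the real axis. By Morera's theorem it is holomorphic throughout. Assumption \ref{a:edge}(b) gives $|H_d(\zeta)|\le|\zeta|^N$, so infinity is at worst a pole. By \eqref{e:wh}, $H_d$ is not identically zero. Therefore
\[
H_d(\zeta)=\alpha_d\zeta^{n_d}(1+o(1))\quad\text{as }|\zeta|\to\infty,
\]
for some $\alpha_d\ne0$ and integer $n_d$. Dividing \eqref{e:wh} for $d=0$ by \eqref{e:wh} for $d=1$ yields
\[
e^{it(\tilde\Delta-\Delta_0)}=H_0(t)/H_1(t)
\]
on $\mathcal T$, and by continuity for all large real $t$. Taking moduli gives $n_0=n_1$. So $e^{it(\tilde\Delta-\Delta_0)}$ converges as $t\to\infty$, which forces $\tilde\Delta=\Delta_0$.

(ii) Fix $|e|\le b$, and put $e_1=e/2$ and $e_0=-e/2$. Let $\xi$ take the values $\pm b/2$ with equal probability, independently of $\varepsilon$. Consider
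\[
\tilde m(d,v)\equiv m_0(d,0)+e_d+\sum_jv_j,\qquad\tilde\varepsilon\equiv\varepsilon+\xi,
\]
for which $\tilde\Delta=\Delta_0+e$. Let $T_d^\pm$ have the distribution of $T$ given $D=d$ and $B_\pm$, and write $\preceq$ for the first-order stochastic order. By the choice of $b$,
\[
T_d^-\preceq\xi-b/2\preceq\xi+e_d\preceq\xi+b/2\preceq T_d^+.
\]
Adding the independent variable $m_0(d,0)+\varepsilon$ preserves this order. Thus, given $D=d$, the outcome dominates $J_d\equiv\tilde m(d,0)+\tilde\varepsilon$ conditional on $B_+$, and is dominated by it conditional on $B_-$.

Under the new parameter, $\eY$ equals $[J_d,\infty)$ on $B_+$, $(-\infty,J_d]$ on $B_-$, and $\R$ in the other orthants. On $B_+$, a closed set $A\ne\R$ contains $\eY$ exactly when the largest upper half-line in $A$ does. Hence \eqref{e:art} follows from the dominance just shown. The case $B_-$ is symmetric, and the other orthants impose no restriction.
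\end{proof}

\subsection{Lemmas}

\begin{lemma}\label{l:red}
Let $\pi\in\Pi_r(P_0)$. The conditional distributions of $(Y,W,V)$ given $S$ that arise in Definition \ref{d:sharp} are exactly the kernels with $\gamma_s\in\Gamma^*(s)$ for almost every $s$. Such a kernel exists if and only if $\Gamma^*(s)\ne\emptyset$ for almost every $s$.
\end{lemma}

\begin{proof}
Assumption \ref{a:cf} gives $Y|S,V\sim K_V$, so Definition \ref{d:sharp} produces such a kernel. Conversely, such a kernel defines $(Y,W,V)$ with $(Y,W)\sim P_0$, $V\in\eV(W)$ and $Y|S,V\sim K_V$. Let $U'|S,V\sim F(\cdot|X,V)$ and $Y'\equiv\mu(D,X,U')$. Then $(S,V,Y')\sim(S,V,Y)$. Given $(Y,W,V)$, draw $U$ from the conditional distribution of $U'$ given $(S,V,Y')$, evaluated at $(S,V,Y)$. We obtain $(S,V,Y,U)\sim(S,V,Y',U')$. Hence $Y=\mu(D,X,U)$ a.s., and Assumption \ref{a:cf} holds.

The set $\{(s,\gamma):\gamma\in\Gamma^*(s)\}$ is Borel. Indeed, it is defined by the marginal constraint, by $\int\min\{1,\operatorname{dist}(v,\eV(w))\}d\gamma=0$, and by $\int\bar h\,d\gamma=0$ for a countable measure-determining family of $h$. The selection theorem gives the last claim.
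\end{proof}

\begin{lemma}\label{l:dual}
For any penalty $\psi$ at $s$, with $\inf\emptyset=\infty$,
\[
\inf_{\gamma\in\Gamma^*(s)}\int\psi\,d\gamma
=\sup_{h\in\mathcal H}E\Big[\inf_{v\in\eV(W)}\{\bar h(Y,v)+\psi(v)\}\Big|S=s\Big].
\]
The infimum on the left is attained when it is finite.
\end{lemma}

\begin{proof}
Evaluating the inner infimum at $V$ shows that the left side is at least the right side. Let the right side be $a\in[0,\infty)$. We construct $\gamma\in\Gamma^*(s)$ with $\int\psi\,d\gamma\le a$. Choosing $V$ as an approximate minimizer, by the selection theorem, gives
\begin{equation}\label{e:lag}
\inf_{\gamma\in\Gamma(s)}\int(\bar h+\psi)\,d\gamma\le a\quad\text{for all }h\in\mathcal H.
\end{equation}

\emph{Compactness.} Countably many real Borel functions on a Polish space become continuous under a finer Polish topology with the same Borel sets (Kechris, 1995, Theorem 13.11). Apply this to $w\mapsto\operatorname{dist}(v_n,\eV(w))$ for a dense sequence $(v_n)$. Since distance is 1-Lipschitz in $v$, it becomes jointly continuous in $(w,v)$, and the graph of $\eV$ becomes closed. We use weak convergence with respect to this topology. The set
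\[
\Gamma_r\equiv\Big\{\gamma\in\Gamma(s):\int\psi\,d\gamma\le r\Big\}
\]
is tight, by the fixed marginal and Markov's inequality. It is closed, because the graph is closed and $\psi$ is lower semicontinuous. Hence it is compact.

\emph{Continuity.} The function $\bar h$ is bounded, and it is continuous on $\mathcal Y\times\{\psi\le r'\}$ for each finite $r'$. It follows that $\pm\bar h+\delta\psi$ is lower semicontinuous for $\delta>0$, since any sequence along which it is bounded above stays in one such closed set. If $\gamma_n\to\gamma$ in $\Gamma_r$, the portmanteau theorem gives
\[
\liminf_n\int\pm\bar h\,d\gamma_n\ge\int\pm\bar h\,d\gamma-\delta r.
\]
Letting $\delta\downarrow0$ shows that $\gamma\mapsto\int\bar h\,d\gamma$ is continuous on $\Gamma_r$.

\emph{Separation.} Given $h_1,\dots,h_n\in\mathcal H$, let
\[
B\equiv\Big\{\Big(\int\bar h_1d\gamma,\dots,\int\bar h_nd\gamma,\ r\Big):0\le r<\infty,\ \gamma\in\Gamma_r\Big\}.
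\]
This set is convex. It is nonempty by \eqref{e:lag}, and closed by the preceding two paragraphs. Suppose $(0,a)\notin B$. Then there are $\lambda\in\R^n$, $\lambda_0\in\R$ and $\delta>0$ with
\[
\lambda'z+\lambda_0r\ge\lambda_0a+2\delta\quad\text{for all }(z,r)\in B.
\]
Since $r$ can be increased freely, $\lambda_0\ge0$. Put $\lambda_*\equiv\lambda_0+\delta/(a+1)>0$. As $r\ge0$, we have $\lambda'z+\lambda_*r\ge\lambda_*a+\delta$ on $B$. Then $h=\sum_{j=1}^n\lambda_jh_j/\lambda_*$ contradicts \eqref{e:lag}. Hence $(0,a)\in B$.

By the finite intersection property, some $\gamma\in\Gamma_a$ has $\int\bar h\,d\gamma=0$ for all $h\in\mathcal H$. If $\mathcal H=C_b(\mathcal Y\times\mathcal V)$, then $\gamma\in\Gamma^*(s)$. If $S=W$, the equalities say that $P_w=\int K_vG(dv)$, where $G$ is the $V$-marginal of $\gamma$. Drawing $V\sim G$ and $Y|V\sim K_V$ then gives an element of $\Gamma^*(w)$ with the same integral of $\psi$.
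\end{proof}

\begin{lemma}\label{l:edge}
Assumption \ref{a:edge}(b) holds if, for each $d$, $\Pr(D=d)>0$ and one of the following is true.

(i) $k=1$, $m_0(d,\cdot)$ is strictly increasing, and $T|D=d$ has an absolutely continuous density $f$ with $f'$ integrable and $f(0)>0$.

(ii) $V|D=d$ has a Schwartz density that is positive at $0$. The function $m_0(d,\cdot)$ is smooth, each derivative of order at least one is bounded, and its first partial derivatives are bounded below by a positive constant.
\end{lemma}

\begin{proof}
We treat $A_d^+$; reflection gives $A_d^-$. Let $\operatorname{Im}\zeta\ge0$. In case (i), integration by parts gives
\[
\int_0^\infty e^{i\zeta t}f(t)dt=\frac i\zeta\Big\{f(0)+\int_0^\infty e^{i\zeta t}f'(t)dt\Big\}.
\]
Approximating $f'$ in $L^1$ by step functions shows that the last integral tends to zero as $|\zeta|\to\infty$, uniformly in the half-plane. So $N=2$ works.

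In case (ii), put $\tau(v)\equiv m_0(d,v)-m_0(d,0)$, which is nonnegative on $\R_+^k$. For a Schwartz function $p$, let $I_j(p)$ be the integral of $e^{i\zeta\tau}p$ over $\R_+^j\times\{0\}^{k-j}$, with $I_0(p)\equiv p(0)$. Each $I_j(p)$ is bounded in $\zeta$. The function $q\equiv p/\partial_j\tau$ is Schwartz, and integration by parts gives
\begin{equation}\label{e:ibp}
I_j(p)=(i/\zeta)\{I_{j-1}(q)+I_j(\partial_jq)\}.
\end{equation}
We claim that, for every Schwartz $p$,
\[
I_j(p)=(i/\zeta)^j\frac{p(0)}{\partial_1\tau(0)\cdots\partial_j\tau(0)}+O(|\zeta|^{-j-1}).
\]
This is clear for $j=0$. Assume it for $j-1$, and apply \eqref{e:ibp} $j+1$ times. The first boundary term gives the stated leading term. The other boundary terms and the remainder are $O(|\zeta|^{-j-1})$, which proves the claim. Taking $j=k$ and $p$ equal to the density shows that $N=k+1$ works.
\end{proof}

\subsection{Proofs of Corollaries}

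\begin{proof}[Proof of Corollary \ref{c:fun}]
Apply Lemma \ref{l:dual} with $\psi=\rho(x,\cdot)+\sup|\varphi|$ on $C_s$ and $\psi=\infty$ elsewhere. The integrand defining $\underline\kappa(\theta)$ is then the attained minimum of $\int\rho\,d\gamma$ over $\Gamma^*(s)$. The selection theorem gives a measurable minimizer, and Lemma \ref{l:red} turns it into a structure attaining $\underline\kappa(\theta)$. By the same lemma, no structure gives a smaller value. Replacing $(\rho,h)$ by $(-\rho,-h)$ gives the upper endpoint. Mixtures of the two optimal kernels attain the intermediate values.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:ord}]
As $v$ ranges over $\eV(w)$, the pair $(K_v(\{0\}),K_v(\{0,3\}))$ traces the graph of $\Lambda$ over $[a,b]$. If $f$ is the error density, then $\Lambda'(F_\varepsilon(t))=f(t+c_U-c_L)/f(t)$. This is nonincreasing by log-concavity, so $\Lambda$ is concave. The stated region is therefore closed and convex and contains the graph, which gives necessity. Conversely, each point of the region is a mixture of the points of the graph at $a$, $b$ and $p_1$.
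\end{proof}

\begin{proof}[Proof of Corollary \ref{c:br}]
For each $d$, we have $u(d,j)=\ell(d,j+1)=m_0(d,c_j)$ and $m_U(d,j)=m_L(d,j+1)=m(d,c_j)$. Thus \eqref{e:loc} implies
\[
m_0(d,c_j)-m(d,c_j)\le m_0(d',c_j)-m(d',c_j)+\omega
\]
for all $d,d'$. This confines the contrast to the stated interval. Conversely, let $m(d,v)=m_0(d,v)+ed$ with $|e|\le\omega$. Then $u-m_U=\ell-m_L=-ed$, so \eqref{e:loc} holds, and the contrast exceeds its true value by $e$.
\end{proof}

\end{document}
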